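\documentclass[aps,pra,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Cost of Learning Arbitrary Lindbladian Dynamics without Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Product states and qubit-by-qubit readout are the cheapest probes of an open quantum device. Existing protocols that learn a nonlocal Lindbladian with these probes need exact sparsity. For sparsity $M_0$, strength $\Gamma$ and precision $\eps$, the protocol of Zhou and Gong takes $\tO(\Gamma^2M_0^2/\eps^4)$ experiments and $\tO(\Gamma M_0^2/\eps^2)$ total evolution time. In the same access model, we lower these costs to $\tO(\Gamma^2\min\{M_0,\Gamma^2\}/\eps^4)$ and $\tO(\Gamma\min\{M_0,\Gamma^2/\eps^2\}/\eps^2)$. In particular, every Lindbladian of strength $\Gamma$, sparse or not, can be learned from $\tO(\Gamma^4/\eps^4)$ experiments and $\tO(\Gamma^3/\eps^4)$ evolution time. We prove that these last two bounds are optimal up to logarithms, even for adaptive protocols with arbitrary single-qubit bases. The time $\tO(\Gamma/\eps^2)$, which suffices for closed systems and for entangled probes, is therefore unattainable with product probes.
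\end{abstract}

\maketitle

A quantum device in contact with a memoryless environment evolves under a Lindbladian~\cite{L,GKS}. The coefficients of this generator describe both the interactions and the noise, and they are the input to calibration, error mitigation and decoder design. One would like to measure them without guessing which terms are present. One would also like to avoid entangling gates, whose errors are often the very thing being measured. This leaves experiments that prepare a product state, let it evolve, and read out each qubit.

For closed systems such experiments lose essentially nothing. A Hamiltonian of strength $\Gamma$ is learned to precision $\eps$ in total time $\tO(\Gamma/\eps^2)$, the control-free optimum~\cite{ZGham}. For open systems, product probes are efficient when the generator is local~\cite{Arad,LTW,Mobus}. Without locality, Ivashkov et al.~\cite{Iv} use $\tO(M^5/\eps^4)$ experiments for $M$ nonzero coefficients, each of size $\Omega(\eps)$. Zhou and Gong~\cite{ZG}, whose work is closest to ours, need no such gap. They use $\tO(\Gamma^2M_0^2/\eps^4)$ experiments and time $\tO(\Gamma M_0^2/\eps^2)$ under a sparsity budget $M_0$, and they ask whether the time can be brought down to $\tO(\Gamma/\eps^2)$.

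Stronger quantum resources give better bounds. Sparse generators can be learned with Bell sampling~\cite{Sinha} or error correction~\cite{Rom}. Chen and Yu~\cite{CY} remove sparsity altogether and reach $\tO(\Gamma^2/\eps^2)$ experiments and time $\tO(\Gamma/\eps^2)$, which matches the general lower bounds of Ref.~\cite{Arad}. Their protocol has no ancillas and no intermediate control, but it prepares random stabilizer states and measures in global Clifford bases. These results leave open whether that entanglement is needed, and what can be achieved without it.

In this work, we answer both questions. We give a product-Pauli protocol that replaces $M_0^2$ by $M_0$ in both bounds of Ref.~\cite{ZG}, places no sparsity condition on the Hamiltonian, and remains efficient with no sparsity at all. We then prove a lower bound that matches its sparsity-free cost. Up to logarithms, giving up entanglement squares the number of experiments.

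\textit{Notations.---}We follow Ref.~\cite{ZG}. Pauli strings $E_a$ carry labels $a\in\V=\mathbb F_2^{2n}\cong\{I,X,Y,Z\}^n$, and $E_aE_b=(-1)^{[a,b]}E_bE_a$. The unknown generator is
\begin{equation}
\Lop(\rho)=-i\sum_{s\ne0}h_s[E_s,\rho]+\sum_{u,v\ne0}A_{uv}\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big),
\end{equation}
with $h_s$ real and $A\succeq0$. Its supports are $S_H=\{s:h_s\ne0\}$ and $S_D=\{u:A_{uu}>0\}$. The learner knows a bound $\Gamma\ge\|\Lop\|_{1\to1}$ on the induced trace norm. This is implied by the hypothesis of Ref.~\cite{ZG}, namely $\Gamma\ge\Gamma_*:=2\|\sum_sh_sE_s\|_\infty+2\sum_{u,v}|A_{uv}|$.

A \emph{shot} prepares a product Pauli eigenstate, applies $e^{t\Lop}$ once for a chosen $t\ge0$, and measures each qubit in a Pauli basis. We write $N$ for the number of shots and $T$ for the sum of their durations. To \emph{learn} $\Lop$ is to estimate every $h_s$ and $A_{uv}$ within $\eps$, with probability at least $1-\delta$. The notation $\tO$ hides powers of logarithms of $\Gamma/\eps$, $1/\delta$ and the budgets shown in the bound. It hides no dependence on $n$.

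\textit{The protocol and performance guarantee.---}Algorithm~\ref{alg} gives the following bounds.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]
Under the hypotheses of Ref.~\cite{ZG} ($|S_H|+|S_D|^2\le M_0$, coefficients bounded by one, $\eps\le1$), product Pauli shots learn $\Lop$ with
\begin{equation}\label{eq:main}
N=\tO\Big(\frac{\Gamma^2\min\{M_0,\Gamma^2\}}{\eps^4}\Big),\qquad
T=\tO\Big(\frac{\Gamma\min\{M_0,\Gamma^2/\eps^2\}}{\eps^2}\Big).
\end{equation}
The bound on $|S_H|$ is not used. If only $\Gamma$ is known, they learn $\Lop$ with $N=\tO(\Gamma^4/\eps^4)$ and $T=\tO(\Gamma^3/\eps^4)$.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
For each integer $3\le K\le(\Gamma/384\eps)^2$ there is a family of generators on $K+1$ qubits, with $\Gamma_*\le\Gamma$, $|S_H|\le1$ and $|S_D|=8K+7$, on which every adaptive product-Pauli protocol needs $N=\Omega(K\Gamma^2/\eps^2)$ and $T=\Omega(K\Gamma/\eps^2)$. Arbitrary single-qubit states and bases save at most a logarithmic factor in these bounds.
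\end{theorem}

We make three comments. First, the largest $K$ shows that the worst-case costs at strength $\Gamma$ are
\begin{equation}
N=\widetilde\Theta(\Gamma^4/\eps^4),\qquad T=\widetilde\Theta(\Gamma^3/\eps^4).
\end{equation}
The question of Ref.~\cite{ZG} thus has a negative answer in the access model of that paper. This remains so if only the Hamiltonian is requested. Second, the count $|S_D|^2$ has a finite-precision version,
\begin{equation}\label{eq:soft}
M_\eps:=\sum_{u,v\ne0}\min\Big\{1,\frac{A_{uu}A_{vv}}{\eps^2}\Big\}\le\min\Big\{|S_D|^2,\frac{\Gamma^2}{\eps^2}\Big\}.
\end{equation}
Learning $A$ takes time $\widetilde\Theta(M_\eps\Gamma/\eps^2)$ for every budget on $M_\eps$ between a constant and $\Gamma^2/\eps^2$ (Theorems~\ref{thm:soft} and~\ref{thm:lower}). Third, for sparse generators the exponent of $1/\eps$ in $N$ can be moved arbitrarily close to two, at the price of a higher power of $M_0$ (Proposition~\ref{prop:trade}).

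\begin{algorithm}[htbp]
\caption{Lindbladian learning with product Pauli shots.}\label{alg}
\KwIn{$\Gamma,\eps,\delta$; bounds $M_0\ge|S_D|^2$ (default $\infty$) and $\gamma\ge\Tr A$ (default $\Gamma$)}
\tcc{Stage 1: Rows}
Find a list $C\ni0$ containing both indices of every large coefficient (Lemma~\ref{lem:dense})\;
\tcc{Stage 2: Blocks}
Take the pattern sampler of Lemma~\ref{lem:dense} if $M_0\ge\Gamma^2/\eps^2$, and that of Lemma~\ref{lem:sparse} otherwise\;
Run it in random bases to obtain a list $\Sigma$ of sum labels (Lemma~\ref{lem:sieve})\;
\tcc{Stage 3: Coefficients}
Estimate all $R_{a,a+s}$ with $a\in C$, $s\in\Sigma$ from shared shots (Lemma~\ref{lem:batch})\;
Set $\widehat A_{uv}=\widehat R_{uv}$ for $u\in C$, $u+v\in\Sigma$, and $\widehat h_s=\operatorname{Im}\widehat R_{0,s}$ for $s\in\Sigma$\;
If $M_0<\Gamma^2/\eps^2$, estimate $h_s$ on $C\setminus\Sigma$ by linear response (Lemma~\ref{lem:linear})\;
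\Return{these estimates, and zero for all other coefficients}
\end{algorithm}

To explain the protocol, write $\Lop(\rho)=\sum_{a,b}R_{ab}E_a\rho E_b$ and group the coefficients into blocks by the sum $s=a+b$. One block can be estimated in time $\tO(\Gamma/\eps^2)$~\cite{ZG}. The relevant blocks are located by preparing and measuring in the same basis $B$. Such a shot shows only which qubits flipped, one bit per qubit, while a label has two bits per qubit. Thus $K$ flip patterns in each basis can be consistent with $K^2$ labels. Treating those labels one at a time is the source of the factor $M_0^2$.

We avoid resolving this ambiguity. Our key inequality, Lemma~\ref{lem:compare}, shows that labels which flip patterns fail to separate can share their shots. If a list of blocks has about $K$ patterns in a random basis, then all of it can be estimated for the price of about $K$ blocks. Stage~2 prunes the list until this holds, and Stage~3 samples measurement settings from a single distribution that serves the whole list.

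\textit{The lower bound.---}Let $F=Z_1\cdots Z_K$, and correlate a strong error $F$ with a weak error $Z_j$ at an unknown site $j$. A product experiment detects the correlation only if it is sensitive to a $Z$ error on qubit $j$ and insensitive to $Z$ errors on all other qubits. It therefore tests one value of $j$ at a time. We use one extra qubit to cancel all effects of second and higher order in the correlation, so that no choice of evolution time helps.

\textit{Conclusions.---}We have determined the worst-case cost of learning a Lindbladian of given strength with product probes, and reduced the known dependence on sparsity quadratically. Two points are left open. In terms of the exact sparsity $M_0$, the overhead in evolution time lies between $\sqrt{M_0}$ and $M_0$ when $M_0\le\Gamma^2/\eps^2$, and we do not know its exponent. Also, our analysis assumes ideal operations and continuous times. We have not extended the results of Ref.~\cite{ZG} on clock lattices and calibrated state-preparation and measurement errors to the new protocol.

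\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Lindbladian coefficients from product experiments}

This section collects known tools, in the form used by Ref.~\cite{ZG}. Estimating process-matrix entries of equal sum from common data goes back to Ref.~\cite{BPP}.

\subsection{Blocks and responses}

Expand a linear map as $\Phi(\rho)=\sum_{a,b}\chi_{ab}(\Phi)E_a\rho E_b$. Define the response $g^\Phi_s(q)=2^{-n}\Tr(E_{q+s}\Phi(E_q))$ and the phase $\omega_{ab}(q)=2^{-n}\Tr(E_{q+a+b}E_aE_qE_b)$. Then
\begin{equation}\label{eq:inv}
g_s^\Phi(q)=\sum_{a+b=s}\chi_{ab}(\Phi)\,\omega_{ab}(q),\qquad
\chi_{ab}(\Phi)=4^{-n}\sum_{q\in\V}\overline{\omega_{ab}(q)}\,g^\Phi_{a+b}(q).
\end{equation}
The first identity is Pauli orthogonality. For fixed $s$, the phase $\omega_{a,a+s}(q)$ is $(-1)^{[a,q]}$ times a phase depending on $a$ and a phase depending on $q$. Orthogonality of characters then gives the second identity.

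Put $R=\chi(\Lop)$ and $\chi(t)=\chi(e^{t\Lop})$, so that $\chi'(0)=R$. The matrix $\chi(t)$ is positive semidefinite with trace one. For nonzero $u,v,s$,
\begin{equation}\label{eq:R}
R_{uv}=A_{uv},\qquad R_{s,0}=\overline{R_{0,s}},\qquad \operatorname{Im}R_{0,s}=h_s,\qquad R_{00}=-\Tr A.
\end{equation}

Call $f$ \emph{$\Gamma$-smooth} if $|f^{(l)}(t)|\le\Gamma^l$ for all $l\ge0$ and $t\ge0$. For Hermitian $\rho$ we have $\|\Lop^le^{t\Lop}(\rho)\|_1\le\Gamma^l\|\rho\|_1$. Hence the probability of any event in a shot is $\Gamma$-smooth, and so is every response of $e^{t\Lop}$. By Eq.~\eqref{eq:inv}, so is every $\chi_{ab}(t)$. In particular $|R_{ab}|\le\Gamma$ and $\Tr A\le\Gamma$. If $\eps>\Gamma$ the zero estimate is correct, so we assume $\eps\le\Gamma$.

\subsection{Settings and flip patterns}

A \emph{setting} is a sequence $\sigma=((P_i,Q_i))_{i\le n}$ with $P_i,Q_i\in\{X,Y,Z\}$. A shot in this setting prepares independent uniformly random eigenstates of the $P_i$ and measures the $Q_i$. We say that $\sigma$ \emph{sees} $(s,q)$ if $q_i\in\{I,P_i\}$ and $(q+s)_i\in\{I,Q_i\}$ for all $i$. In that case let $\xi_{s,q}\in\{\pm1\}$ be the product of the prepared signs on the support of $q$ and the outcomes on the support of $q+s$. The input state, weighted by its sign product, averages to $2^{-n}E_q$. Therefore
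\begin{equation}\label{eq:parity}
\E\,\xi_{s,q}=g_s^{e^{t\Lop}}(q).
\end{equation}

A \emph{flip shot} in the basis $B\in\{X,Y,Z\}^n$ takes $P_i=Q_i=B_i$ and records the pattern $y\in\mathbb F_2^n$ of changed signs. Let $\alpha_B(u)_i=1$ exactly when $u_i$ anticommutes with $B_i$. The map $\alpha_B$ is linear, and $\alpha_{X^n}(u)$ and $\alpha_{Z^n}(u)$ together determine $u$. Moreover
\begin{equation}\label{eq:flip}
\Pr[y]=\sum_{u:\,\alpha_B(u)=y}\chi_{uu}(t),
\end{equation}
because Eqs.~\eqref{eq:inv} and~\eqref{eq:parity} with $s=0$ show that the two sides have the same Fourier coefficients.

\subsection{Derivatives from positive times}

\begin{lemma}[A weighted random time gives the derivative at zero~\cite{ZG}]\label{lem:kernel}
There are a random time $t\in[0,1/(2\Gamma)]$ and a real weight $\kappa(t)$ with $|\kappa|\le W=\Theta(\Gamma\log^3(e\Gamma/\eps))$ such that $|\E[\kappa(t)f(t)]-f'(0)|\le\eps/16$ for every $\Gamma$-smooth $f$.
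\end{lemma}

\begin{proof}
Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $k=\sum_{j\le d}\phi_j'(0)\phi_j$. Then $\int_0^1kp=p'(0)$ for polynomials $p$ of degree at most $d$. Since $|\phi_j'(0)|=\sqrt{2j+1}\,j(j+1)$, we have $\|k\|_1\le\|k\|_2=O(d^3)$. Draw $x$ with density $|k|/\|k\|_1$, and set $t=x/(2\Gamma)$ and $\kappa=2\Gamma\|k\|_1\operatorname{sgn}k(x)$. On this window $f$ is within $2^{-d}$ of its Taylor polynomial of degree $d$, so the bias is $O(\Gamma d^32^{-d})$. Take $d=\Theta(\log(e\Gamma/\eps))$.
\end{proof}

We call this $t$ the \emph{kernel time}.

\section{Lindbladian structure learning}

The structure stage needs only the flip patterns of the relevant blocks. We formalize this as follows.

\begin{definition}[Pattern sampler]
A \emph{$K$-sampler} for $\T\subseteq\V$ is a randomized experiment that takes any basis $B$ and returns at most $K$ patterns. For each $s\in\T$, the output must contain $\alpha_B(s)$ with probability at least $1/2$.
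\end{definition}

\subsection{A sampler that uses only the strength}

The positivity argument and part (i) of the next lemma are due to Chen and Yu~\cite{CY}.

\begin{lemma}[Pairs of flip shots find every large block]\label{lem:dense}
Let $K_0=\lceil4W^2/\eps^2\rceil$.

(i) With $\tO(K_0)$ flip shots at kernel times one obtains a list $C\ni0$ of size $\tO(K_0^2)$. With probability $1-\delta$, it contains $a$ and $b$ whenever $|R_{ab}|>\eps$.

(ii) There is a $K_0$-sampler for $\{a+b:|R_{ab}|>\eps\}$ that uses $2K_0$ flip shots at kernel times. It includes each required pattern with probability at least $1-1/e$.
\end{lemma}

\begin{proof}
Let $p_a=\E\chi_{aa}(t)$, averaged over the kernel time. This is a probability distribution on $\V$. If $|R_{ab}|>\eps$, then Lemma~\ref{lem:kernel}, positivity and Cauchy--Schwarz give
\begin{equation}
\eps/2\le|\E\,\kappa\chi_{ab}|\le W\,\E\sqrt{\chi_{aa}\chi_{bb}}\le W\sqrt{p_ap_b}.
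\end{equation}
Hence $p_ap_b\ge1/K_0$, and in particular $p_a,p_b\ge1/K_0$.

For (i), take $\lceil K_0\ln(2K_0/\delta)\rceil$ shots in each of $X^n$ and $Z^n$. Let $C$ consist of $0$ and all labels whose two patterns were both observed. At most $K_0$ labels have $p_a\ge1/K_0$. By Eq.~\eqref{eq:flip} and a union bound, $C$ contains them all with probability $1-\delta$.

For (ii), take $K_0$ independent pairs of shots in the basis $B$ and return the sum of the two patterns of each pair. Each sum equals $\alpha_B(a+b)$ with probability at least $p_ap_b\ge1/K_0$.
\end{proof}

\subsection{A sampler for sparse dissipators}

For $\theta>0$ and $1\le r\le\sqrt{\Gamma\theta}$, the routine $\mathrm{Collect}(B,\theta,r)$ takes $N_c=\lceil\Gamma^2\theta^2/r\rceil$ flip shots in the basis $B$, each of duration $\theta/N_c$. It returns the set $\Y$ of observed patterns together with $0$.

\begin{lemma}[Short flip shots catch weak rows and add few other patterns]\label{lem:collect}
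For every $U\subseteq S_D$,
\begin{equation}
\Pr[\Y\cap\alpha_B(U)=\varnothing]\le\exp\Big(\frac12-\frac\theta2\sum_{u\in U}A_{uu}\Big),\qquad
\E|\Y|\le1+\frac r2+\sum_{u\in S_D}\min\{1,\theta A_{uu}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a set $\mathcal X$ of nonzero patterns, and let $p(t)$ be the probability that a shot of duration $t$ lands in it. By Eq.~\eqref{eq:flip}, $p(0)=0$ and $p'(0)=a(\mathcal X):=\sum_{\alpha_B(u)\in\mathcal X}A_{uu}$. Taylor's theorem gives
\begin{equation}
p(t)\le a(\mathcal X)t+\tfrac12\Gamma^2t^2,\qquad
4p(t)\ge4p(t)-p(2t)\ge2a(\mathcal X)t-2\Gamma^3t^3,
\end{equation}
where the quadratic terms cancel in $4p(t)-p(2t)$. For $t=\theta/N_c$ we have $N_c\Gamma^2t^2\le r$ and $N_c\Gamma^3t^3\le r^2/(\Gamma\theta)\le1$. Thus
\begin{equation}\label{eq:two}
\tfrac12\big(\theta a(\mathcal X)-1\big)\le N_c\,p(t)\le\theta a(\mathcal X)+r/2 .
\end{equation}
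The first claim is trivial if $0\in\alpha_B(U)$. Otherwise it follows from $(1-p)^{N_c}\le e^{-N_cp}$ with $\mathcal X=\alpha_B(U)$.

For the second claim, count once each nonzero pattern $y$ with $\theta a(\{y\})\ge1$, and apply Eq.~\eqref{eq:two} to the set of all other nonzero patterns. This gives $\E|\Y|\le1+r/2+\sum_{y\ne0}\min\{1,\theta a(\{y\})\}$. The claim follows because $\min\{1,\cdot\}$ is subadditive.
\end{proof}

Let $\beta(s)=\sum_{u+v=s}|A_{uv}|$ be the dissipative mass of a block. A large mass may be spread over many weak rows. It is enough to observe one of them together with its partner.

\begin{lemma}[Two collections find every block of large dissipative mass]\label{lem:sparse}
Suppose $|S_D|\le m$, $1\le m\le\Gamma/\eps$ and $\Tr A\le\gamma$. There is a $625m^2$-sampler for $\{s:\beta(s)>\eps\}$. One call uses $O(\Gamma^2\gamma^2/(m\eps^4)+m\Gamma^2/\eps^2)$ shots and time $O(\gamma/\eps^2+m/\eps)$.
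\end{lemma}

\begin{proof}
Set $\theta=160\gamma/\eps^2+20m/\eps$, so that $m^2\le\Gamma\theta$. Let $\Y,\Y'$ be independent outputs of $\mathrm{Collect}(B,\theta,m)$. Return $\Y+\Y'$ if both sets have at most $25m$ elements, and the empty set otherwise. The costs are as stated. Since $\E|\Y|\le5m/2$, Markov's inequality shows that the size test fails with probability at most $1/5$.

The sumset contains $0$, so consider $s\ne0$ with $\beta(s)>\eps$. The unordered pairs $\{u,v\}\subseteq S_D$ with $u+v=s$ are disjoint, and there are at most $m/2$ of them. Name their elements so that $A_{uu}\ge A_{vv}$. Positivity gives $\sum_{\{u,v\}}\sqrt{A_{uu}A_{vv}}\ge\beta(s)/2>\eps/2$. Discard the pairs with $A_{uu}<\eps/(2m)$, which contribute at most $\eps/4$. For the remaining pairs, Cauchy--Schwarz gives $\gamma\sum A_{vv}\ge\eps^2/16$. Hence $\theta\sum A_{vv}\ge10$, and each remaining pair has $\theta A_{uu}\ge10$.

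By Lemma~\ref{lem:collect}, $\Y$ contains $\alpha_B(v)$ for some remaining pair, except with probability $e^{-9/2}$. Given $\Y$, fix such a pair. Then $\Y'$ contains $\alpha_B(u)$, except with probability $e^{-9/2}$. The total failure probability is at most $1/5+2e^{-9/2}<1/2$.
\end{proof}

\section{Lindbladian coefficient learning}

\subsection{Comparing settings with flip patterns}

By Eq.~\eqref{eq:inv}, the block $s$ is estimated by settings that see $(s,q)$ for a uniformly random $q$. Identity letters in $q$ or $q+s$ leave some freedom in the setting, and we use it as follows. On one qubit, draw $q$ uniformly from $\{I,X,Y,Z\}$ and put $o=q+s$.
\begin{itemize}
\item If $q,o\ne I$, take the setting $(q,o)$.
\item If exactly one of $q,o$ differs from $I$, use that letter on its own side. On the other side use the same letter with probability $1/2$, and each other letter with probability $1/4$.
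\item If $q=o=I$, choose uniformly among the six settings with two different letters.
\end{itemize}
On $n$ qubits do this independently at each site, and call the resulting law $\mu_s(q,\sigma)$. Under it $q$ is uniform and $\sigma$ always sees $(s,q)$. Write $\mu_s(\sigma)$ for the marginal law of the setting. With $\{P,P',P''\}=\{X,Y,Z\}$, its one-qubit values are
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
\sigma&\mu_I&\mu_P&\mu_{P'}&\mu_{P''}\\\hline
(P,P)&1/4&1/4&0&0\\
(P',P'')&1/24&1/4&1/16&1/16
\end{array}
\end{equation}

The next lemma says that the setting depends on $s$ no more strongly than a random flip pattern does. It is a ``more capable'' comparison of two classical channels~\cite{KM}, measured by Sibson's information of order two~\cite{Sibson,Hirche}. The passage from one site to $n$ sites is the usual tensorization argument for such comparisons.

\begin{lemma}[Flip patterns dominate settings]\label{lem:compare}
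For all weights $\pi:\V\to[0,\infty)$ and a uniformly random basis $B$,
\begin{equation}\label{eq:compare}
\sum_\sigma\Big(\sum_s\pi_s\,\mu_s(\sigma)^2\Big)^{1/2}\le
\E_B\sum_{y}\Big(\sum_{s:\,\alpha_B(s)=y}\pi_s\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
First let $n=1$. By Eq.~\eqref{eq:table}, the two sides are
\begin{equation}
\sum_P\bigg[\frac14\sqrt{\pi_I+\pi_P}+2\sqrt{\frac{\pi_I}{576}+\frac{\pi_P}{16}+\frac{\pi_{P'}+\pi_{P''}}{256}}\bigg]
\quad\text{and}\quad
\frac13\sum_P\Big[\sqrt{\pi_I+\pi_P}+\sqrt{\pi_{P'}+\pi_{P''}}\Big].
\end{equation}
After multiplication by $24$, the claim reads
\begin{equation}
\sum_P\Big[\sqrt{4\pi_I+144\pi_P+9\pi_{P'}+9\pi_{P''}}-\sqrt{4\pi_I+4\pi_P}\Big]\le8\sum_P\sqrt{\pi_{P'}+\pi_{P''}} .
\end{equation}
Each bracket on the left is nonincreasing in $\pi_I$, so we may set $\pi_I=0$. Concavity gives $\sqrt{a+b+c}\le\sqrt{a+b}+\sqrt{a+c}-\sqrt a$ for $a,b,c\ge0$. Each bracket is therefore at most
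\begin{equation}
3\sqrt{16\pi_P+\pi_{P'}}+3\sqrt{16\pi_P+\pi_{P''}}-14\sqrt{\pi_P}.
\end{equation}
Grouping the terms by unordered pairs of letters, it suffices to prove that for $x,z\ge0$,
\begin{equation}\label{eq:pair}
3\sqrt{16x^2+z^2}+3\sqrt{x^2+16z^2}\le7(x+z)+8\sqrt{x^2+z^2}.
\end{equation}
By symmetry and homogeneity take $x=1\ge z$. Then Eq.~\eqref{eq:pair} follows from
\begin{equation}
3\sqrt{16+z^2}\le12+0.4z^2,\qquad
3\sqrt{1+16z^2}\le3+7z+2.8z^2,\qquad
8\sqrt{1+z^2}\ge8+3.2z^2 .
\end{equation}
The first and third are checked by squaring. For the second, the difference of the squares is $z(42-78.2z+39.2z^2)+7.84z^4$. This is nonnegative because $78.2^2<4\cdot42\cdot39.2$.

For general $n$, put $\nu_s(B,y)=3^{-n}\mathbf 1\{\alpha_B(s)=y\}$. The right side of Eq.~\eqref{eq:compare} is the left side with $\nu$ in place of $\mu$, and both kernels are products over sites. Replace $\mu$ by $\nu$ one site at a time. When site $i$ is replaced, fix the outputs at all other sites and let $k(s)$ be the product of their current kernels. The one-qubit inequality, applied to the weights $\pi'_P=\sum_{s:\,s_i=P}\pi_sk(s)^2$ for $P\in\{I,X,Y,Z\}$, shows that the sum over the output at site $i$ does not decrease. Summing over the fixed outputs completes the step.
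\end{proof}

\subsection{From a sampler to a list that can share shots}

\begin{definition}[Batchable list]
For $\Sigma\subseteq\V$ let $D(\Sigma)=\sum_\sigma\big(\sum_{s\in\Sigma}\mu_s(\sigma)^2\big)^{1/2}$. The list $\Sigma$ is \emph{$K$-batchable} if $D(\Sigma')\le\sqrt{K|\Sigma'|}$ for every $\Sigma'\subseteq\Sigma$.
\end{definition}

A single label is $1$-batchable.

\begin{lemma}[Pruning in random bases leaves a batchable list]\label{lem:sieve}
With $\tO(\sqrt K)$ calls to a $K$-sampler for $\T$, one obtains a list $\Sigma$ of size $\tO(K^2)$. With probability $1-\delta$, it contains $\T$ and is $O(K\log(2K/\delta))$-batchable.
\end{lemma}

\begin{proof}
In any basis, each pattern of $\T$ is returned with probability at least $1/2$, and at most $K$ patterns are returned. So $\T$ has at most $2K$ patterns in each basis, and $|\T|\le4K^2$.

Let $\ell=\lceil c\log(2K/\delta)\rceil$ and $K'=\ell K$. A \emph{probe} in the basis $B$ is the union of $\ell$ independent outputs of the sampler. Probe $X^n$ and $Z^n$, and list the at most $K'^2$ labels whose two patterns both appear. Then probe $J=\lceil\sqrt{K'}\ln(2K'^2/\delta)\rceil$ independent uniformly random bases, and delete each label whose pattern is missing from some probe. Let $\Sigma$ be the remaining list. Some label of $\T$ is lost with probability at most $4K^2(J+2)2^{-\ell}$, which is at most $\delta/2$ for a large enough constant $c$.

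Let $e_s$ be the probability that a probe in a uniformly random basis omits the pattern of $s$. A listed label with $e_s>K'^{-1/2}$ survives with probability at most $\delta/(2K'^2)$. So with probability $1-\delta/2$, all $s\in\Sigma$ have $e_s\le K'^{-1/2}$.

Assume this, fix $\Sigma'\subseteq\Sigma$, and let $n_B(y)$ count its labels with pattern $y$. For the analysis only, take a fresh probe $\Y$ in a uniformly random basis $B$. Apply Lemma~\ref{lem:compare} to the indicator of $\Sigma'$, and use $\sqrt{n_B(y)}\le n_B(y)$ outside $\Y$:
\begin{equation}
D(\Sigma')\le\E\sum_{y\in\Y}\sqrt{n_B(y)}+\E\sum_{y\notin\Y}n_B(y)
\le\sqrt{K'|\Sigma'|}+\sum_{s\in\Sigma'}e_s\le2\sqrt{K'|\Sigma'|}.
\end{equation}
The second step is Cauchy--Schwarz with $|\Y|\le K'$, and the third uses $|\Sigma'|\le K'^2$. Thus $\Sigma$ is $4K'$-batchable.
\end{proof}

\subsection{Estimating many blocks together}

\begin{lemma}[A $K$-batchable list costs as much as $K$ blocks]\label{lem:batch}
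Let $\Sigma$ be $K$-batchable with $K\ge1$, and let $C\subseteq\V$. All $R_{a,a+s}$ with $a\in C$ and $s\in\Sigma$ can be estimated within $\eps/4$, with probability $1-\delta$, from $O(KW^2\eps^{-2}\log^2(2|C||\Sigma|/\delta))$ shots at kernel times.
\end{lemma}

\begin{proof}
We work in phases. Let $\Sigma'$ be the set of unfinished labels, $L=|\Sigma'|$, and $w(\sigma)=(\sum_{s\in\Sigma'}\mu_s(\sigma)^2)^{1/2}$. A \emph{trial} draws $s'\in\Sigma'$ uniformly, draws $\sigma\sim\mu_{s'}$, and accepts with probability $w(\sigma)/\sum_{s\in\Sigma'}\mu_s(\sigma)\le1$. Only an accepted trial uses the device. It runs one shot in the setting $\sigma$ at a kernel time $t$. Hence a trial runs $\sigma$ with probability exactly $w(\sigma)/L$, and it is accepted with probability $D(\Sigma')/L\le\sqrt{K/L}$.

After an accepted trial, for each $s\in\Sigma'$ with $\mu_s(\sigma)>0$, draw $q\sim\mu_s(\cdot\,|\,\sigma)$. The setting sees $(s,q)$, so we can set
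\begin{equation}
V_{a,s}=\frac{L\,\mu_s(\sigma)}{w(\sigma)}\,\kappa(t)\,\overline{\omega_{a,a+s}(q)}\,\xi_{s,q}.
\end{equation}
In all other cases set $V_{a,s}=0$. The prefactor changes the law of $(q,\sigma)$ to $\mu_s$, under which $q$ is uniform. Equations~\eqref{eq:inv} and~\eqref{eq:parity} therefore give $\E V_{a,s}=\E[\kappa(t)\chi_{a,a+s}(t)]$, which is within $\eps/16$ of $R_{a,a+s}$. Moreover
\begin{equation}
\E|V_{a,s}|^2\le W^2Lv_s,\qquad
v_s:=\sum_{\sigma:\,w(\sigma)>0}\frac{\mu_s(\sigma)^2}{w(\sigma)},\qquad
\sum_{s\in\Sigma'}v_s=D(\Sigma')\le\sqrt{KL}.
\end{equation}
So at least half of the labels have $v_s\le2\sqrt{K/L}$.

The number $v_s$ is the mean of $\mu_s(\sigma)/w(\sigma)\in[0,1]$ under $\sigma\sim\mu_s$. Classical sampling estimates it within $\sqrt{K/L}$ from $O(L\log(2|\Sigma|/\delta))$ draws. We finish in this phase the labels whose estimate is at most $3\sqrt{K/L}$. They form at least half of $\Sigma'$, and each has $\E|V_{a,s}|^2\le4W^2\sqrt{KL}$. A median of means, applied to real and imaginary parts, estimates their means within $\eps/8$ from $O(W^2\sqrt{KL}\,\eps^{-2}\log(2|C||\Sigma|/\delta))$ trials. By a Chernoff bound, $O(KW^2\eps^{-2}\log(2|C||\Sigma|/\delta))$ of these trials are accepted. There are at most $1+\log_2|\Sigma|$ phases, and a union bound completes the proof.
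\end{proof}

\subsection{Hamiltonian terms in the remaining blocks}

The following is the linear-response estimator of Refs.~\cite{ZGham,ZG}.

\begin{lemma}[One data set serves all blocks of small dissipative mass]\label{lem:linear}
Let $U\subseteq\V\setminus\{0\}$ satisfy $\beta(s)\le\eps$ for all $s\in U$. All $h_s$ with $s\in U$ can be estimated within $\eps$, with probability $1-\delta$, from $O(W^2\eps^{-2}\log(2|U|/\delta))$ shots at kernel times.
\end{lemma}

\begin{proof}
At each site choose $P_i\ne Q_i$ uniformly at random. For each $s$ the setting sees $(s,q)$ for exactly one $q$. The bit $[q,s]$ is the parity of the number of sites with $s_i\notin\{I,P_i,Q_i\}$. It equals one with probability $r_s=(1-3^{-\operatorname{wt}(s)})/2\ge1/3$, where $\operatorname{wt}(s)$ is the number of nonidentity letters. When it does, $\omega_{s,0}(q)=-\omega_{0,s}(q)$. Equations~\eqref{eq:inv} and~\eqref{eq:R} then show that $\overline{\omega_{0,s}(q)}\,g^\Lop_s(q)$ is within $\beta(s)$ of $2ih_s$. Hence the real part of
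\begin{equation}
\mathbf 1\{[q,s]=1\}\,\frac{\kappa(t)\,\overline{\omega_{0,s}(q)}\,\xi_{s,q}}{2ir_s}
\end{equation}
is bounded by $3W/2$ and has mean within $\eps/2+\eps/32$ of $h_s$. Apply Hoeffding's inequality with error $\eps/4$ and a union bound.
\end{proof}

\section{The complete protocol and its guarantees}

Every subroutine is stopped if it exceeds its stated budget, so the resource bounds below hold on every run.

\subsection{The main guarantee}

\begin{theorem}[Product Pauli shots learn every Lindbladian]\label{thm:upper}
Let $\|\Lop\|_{1\to1}\le\Gamma$, $0<\eps\le\Gamma$, $\Tr A\le\gamma\le\Gamma$, and $|S_D|^2\le M_0$ with $M_0\in[1,\infty]$. Put $K=\min\{M_0,\Gamma^2/\eps^2\}$. With probability $1-\delta$, Algorithm~\ref{alg} estimates all $h_s$ and $A_{uv}$ within $\eps$, using
\begin{equation}
N=\tO\Big(\frac{K\Gamma^2}{\eps^2}+\frac{\gamma^2\Gamma^2}{\eps^4}\Big),\qquad T=\tO\Big(\frac{K\Gamma}{\eps^2}\Big),
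\end{equation}
and classical time polynomial in $n$, $\Gamma/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Give each of the four subroutines failure probability $\delta/4$, and assume that all succeed. If $M_0<\Gamma^2/\eps^2$, use Lemma~\ref{lem:sparse} with $m=\sqrt{M_0}$. In both cases the sampler returns $\tO(K)$ patterns, so $\Sigma$ is $\tO(K)$-batchable. All estimates from Lemma~\ref{lem:batch} are then within $\eps/4$.

If $|A_{uv}|>\eps$, then $u\in C$, and $u+v$ lies in the target set of either sampler. So every entry of $A$ reported as zero has modulus at most $\eps$.

Now consider $h_s$ with $s\notin\Sigma$. If $M_0\ge\Gamma^2/\eps^2$, then $|h_s|\le|R_{0,s}|\le\eps$, and zero is a valid estimate. Otherwise $\beta(s)\le\eps$. Then Lemma~\ref{lem:linear} covers $s\in C$, while $s\notin C$ again implies $|h_s|\le|R_{0,s}|\le\eps$.

Stages~1 and~3 use $\tO(K\Gamma^2/\eps^2)$ shots, each of duration at most $1/(2\Gamma)$. Stage~2 makes $\tO(\sqrt K)$ calls to the sampler. With Lemma~\ref{lem:dense}, these fit within the same bounds. With Lemma~\ref{lem:sparse}, they use $\tO(\gamma^2\Gamma^2/\eps^4+m^2\Gamma^2/\eps^2)$ shots and time $\tO(m\gamma/\eps^2+m^2/\eps)\le\tO(K\Gamma/\eps^2)$. All lists and numbers of trials are polynomial in $\Gamma/\eps$ and $\log(1/\delta)$. Each $\mu_s$ is an explicit product law, which gives the classical time bound.
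\end{proof}

The values $M_0=\infty$ and $\gamma=\Gamma$ are always valid, and they give the sparsity-free bounds. If $|A_{uv}|\le1$, we may take $\gamma=\min\{\sqrt{M_0},\Gamma\}$. For $\eps\le1$ we then have $K\le\gamma^2/\eps^2$, which gives Eq.~\eqref{eq:main}.

\subsection{Sparsity at finite precision}

\begin{theorem}[The dissipator costs time linear in $M_\eps$]\label{thm:soft}
Given $\Gamma$ and a budget $K\ge\max\{1,M_\eps\}$, with $M_\eps$ as in Eq.~\eqref{eq:soft}, product Pauli shots estimate all $A_{uv}$ within $\eps$, with probability $1-\delta$, in total time $\tO(K\Gamma/\eps^2)$. The Hamiltonian is arbitrary.
\end{theorem}

\begin{proof}
Find $C$ by Lemma~\ref{lem:dense}, and apply Lemma~\ref{lem:batch} to the list $\{0\}$. This gives real estimates $\widehat A_{uu}$ within $\eps/4$ for nonzero $u\in C$. Let $U$ be the set of those $u$ with $\widehat A_{uu}\ge3\eps/4$. It contains every $u$ with $A_{uu}>\eps$. Each $u\in U$ has $A_{uu}\ge\eps/2$, so $|U|\le4M_\eps$. Also $\theta_u:=16\widehat A_{uu}/\eps^2$ lies between $12A_{uu}/\eps^2$ and $24A_{uu}/\eps^2$, and $\Gamma\theta_u\ge1$.

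Given a basis $B$, form the set
\begin{equation}
\bigcup_{u\in U}\big(\alpha_B(u)+\mathrm{Collect}(B,\theta_u,1)\big).
\end{equation}
By Lemma~\ref{lem:collect} its expected size is at most $\frac32|U|+24M_\eps\le30K$. Return it if its size is at most $120K$, and return the empty set otherwise. Suppose $|A_{uv}|>\eps$ and $A_{uu}\ge A_{vv}$. Then $A_{uu}A_{vv}>\eps^2$, so $u\in U$ and $\theta_uA_{vv}\ge12$. The output therefore contains $\alpha_B(u+v)$ with probability at least $3/4-e^{-11/2}$.

This is a $120K$-sampler for $\{u+v:|A_{uv}|>\eps\}$, and one call takes time at most $24\Gamma/\eps^2$. Lemmas~\ref{lem:sieve} and~\ref{lem:batch} finish the proof as in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Trading sparsity against precision}

\begin{proposition}[Sparse generators need nearly quadratically many shots]\label{prop:trade}
Fix an integer $k\ge2$. If $|S_H|+|S_D|^2\le M_0$ with $M_0\ge1$, then $\tO\big(M_0^{2k}(\Gamma/\eps)^{2+4/(k-1)}\big)$ product Pauli shots learn $\Lop$.
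\end{proposition}

\begin{proof}
The indices of all nonzero $R_{ab}$ lie in $G=\{0\}\cup S_H\cup S_D\cup(S_D+S_D)$, and $|G|\le3M_0$. For $j\le k$, the indices of $\chi(\Lop^j)$ then lie in the $k$-fold sumset $G_k$ of $G$. The probability that a flip shot lands outside $\alpha_B(G_k)$ thus has vanishing derivatives at zero through order $k$. So it is at most $(\Gamma t)^{k+1}$.

Run the sampler of Lemma~\ref{lem:dense} with the strength bound $b\Gamma$, where $b=(\Gamma/\eps)^{2/(k-1)}$. It takes $\tO(b^{k+1})$ shots, each of which lands outside $\alpha_B(G_k)$ with probability at most $b^{-(k+1)}$. By Markov's inequality, its output has at most $(3M_0)^{2k}+\tO(1)$ patterns with probability $9/10$. Discard larger outputs. Since $1-1/e-1/10>1/2$, this is an $\tO(M_0^{2k})$-sampler for $\{a+a':|R_{aa'}|>\eps\}$. Use it in Stage~2 and omit the linear-response step. The proof of Theorem~\ref{thm:upper} gives correctness, and the number of shots is $\tO(M_0^kb^{k+1}+M_0^{2k}\Gamma^2/\eps^2)$.
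\end{proof}

\section{The lower bound for product experiments}

In this section each shot may choose its state, duration and measurement bases at random, as a function of the outcomes of all earlier shots.

\begin{theorem}[Product experiments pay for every hidden site]\label{thm:lower}
Let $K$ be an integer with $3\le K\le(\Gamma/384\eps)^2$. There are Lindbladians $\Lop_0,\dots,\Lop_K$ on $K+1$ qubits with $\Gamma_*\le\Gamma$, $|S_H|\le1$, $|S_D|=8K+7$ and $M_\eps=O(K)$ for which the following holds. Suppose a product-Pauli protocol estimates all $A_{uv}$ within $\eps$, with probability at least $2/3$, on each of them. Then its expected costs on $\Lop_0$ satisfy
\begin{equation}
\E N=\Omega(K\Gamma^2/\eps^2),\qquad \E T=\Omega(K\Gamma/\eps^2).
\end{equation}
The same holds if the protocol estimates all $h_s$ instead. For arbitrary pure product inputs and arbitrary single-qubit measurement bases, the bounds hold after division by $\log(\Gamma/\eps)$.
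\end{theorem}

All coefficients in the family are at most $\Gamma/32$ in modulus, so it obeys the normalization of Ref.~\cite{ZG} whenever $\Gamma\le32$. Like the hard instances of Refs.~\cite{LTW,CY}, it uses dissipative cross terms to cancel a direct signal. Those instances are hard for every learner, whereas ours is learned at the usual cost by the entangled protocol of Ref.~\cite{CY}.

\subsection{The hard family}

Set $g=\Gamma/4$, $\eta=12\eps/g$ and $\lambda=16\eta^2$, so that $K\lambda\le1/4$. On qubits $1,\dots,K$ let $F=Z_1\cdots Z_K$ and
\begin{align}
\Psi(\rho)&=\big(\tfrac12-K\lambda\big)(\rho+F\rho F)+\lambda\sum_{j=1}^K(Z_j\rho Z_j+FZ_j\rho FZ_j),\\
\Delta_j(\rho)&=Z_j\rho F+F\rho Z_j-FZ_j\rho-\rho FZ_j .
\end{align}
The $2K+2$ strings in $\Psi$ are distinct because $K\ge3$. The maps $\Psi\pm2\eta\Delta_j$ preserve the trace. Their $\chi$ matrices are diagonal except for the blocks on $\{F,Z_j\}$ and $\{I,FZ_j\}$, whose determinants are at least $\lambda/4-4\eta^2=0$. So they are channels.

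On qubit $0$ let $\mathcal R(\rho)=\Tr(\rho)I/2$ and
\begin{equation}
\mathcal N(\rho)=\Tr(X\rho)\,Y/2=\tfrac14(X\rho Y+Y\rho X+i\rho Z-iZ\rho).
\end{equation}
The maps $\mathcal R\pm\mathcal N$ measure $X$ and prepare a $Y$ eigenstate, so they are channels. Define
\begin{equation}
\Phi_0=\mathcal R\otimes\Psi,\qquad \Phi_j=\Phi_0+\eta\,\mathcal N\otimes\Delta_j\quad(1\le j\le K),\qquad \Lop_j=g(\Phi_j-\mathrm{Id})\quad(0\le j\le K).
\end{equation}
The identity
\begin{equation}\label{eq:half}
\Phi_j=\tfrac12\Phi_0+\tfrac14\sum_\pm(\mathcal R\pm\mathcal N)\otimes(\Psi\pm2\eta\Delta_j)
\end{equation}
shows that $\Phi_j$ is a channel. Hence $\Lop_j$ is a Lindbladian, with $R_{ab}=g\chi_{ab}(\Phi_j)$ for $(a,b)\ne(0,0)$.

We have $\Gamma_*\le2g\sum_{a,b}|\chi_{ab}(\Phi_j)|\le2g(1+4\eta)\le\Gamma$. The set $S_D$ consists of seven rows of rate at most $g/8$ and $8K$ rows of rate $g\lambda/4$. The pairs of rows of the second kind contribute at most $(2Kg\lambda/\eps)^2=(384K\eta)^2\le2304K$ to $M_\eps$, and there are $49+112K$ other pairs. Thus $M_\eps=O(K)$.

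For $j\ge1$, the only Hamiltonian term of $\Lop_j$ is $-3\eps\,Z_0FZ_j$, and the entry of $A$ at $(X_0Z_j,Y_0F)$ is $g\eta/4=3\eps$. Both vanish for $\Lop_0$. A successful protocol of either kind therefore distinguishes $\Lop_0$ from each $\Lop_j$.

Finally, $\mathcal{RN}=\mathcal{NR}=\mathcal N^2=0$, so $\Phi_j^k=\Phi_0^k$ for all $k\ge2$. In the expansion $e^{t\Lop_j}=e^{-gt}\sum_k(gt)^k\Phi_j^k/k!$, only the term $k=1$ depends on $j$. Hence
\begin{equation}\label{eq:mix}
e^{t\Lop_j}=(1-\zeta)\,\Theta_t+\zeta\,\Phi_j,\qquad \zeta=gte^{-gt}\le\min\{1,gt\},
\end{equation}
for a channel $\Theta_t$ that is the same for all $0\le j\le K$.

\subsection{The information in one shot}

\begin{lemma}[A product experiment tests essentially one site]\label{lem:info}
Fix a pure product input and a product measurement basis, and let $p_j$ be the outcome distribution under $\Phi_j$. Then $\sum_{j=1}^K\KL(p_0\|p_j)\le128e\,\eta^2\ln(1/\lambda)$. For Pauli states and bases, the sum is at most $256\eta^2$.
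\end{lemma}

\begin{proof}
Let $\rho=\bigotimes_i|\varphi_i\rangle\langle\varphi_i|$ be the input on qubits $1,\dots,K$, and let $y$ be the outcome there. Put $\psi(y)=\langle y|\Psi(\rho)|y\rangle$ and $d_j(y)=\langle y|\Delta_j(\rho)|y\rangle$. Then $p_0(y_0,y)=\psi(y)/2$ and $|p_j-p_0|\le\eta|d_j(y)|/2$. Equation~\eqref{eq:half} gives $p_j\ge p_0/2$, so
\begin{equation}\label{eq:KL}
\KL(p_0\|p_j)\le\sum\frac{(p_j-p_0)^2}{p_j}\le2\eta^2I_j,\qquad I_j:=\sum_y\frac{d_j(y)^2}{\psi(y)} .
\end{equation}
Outcomes with $\psi(y)=0$ have $d_j(y)=0$, since $\Psi\pm2\eta\Delta_j$ are channels, and we omit them.

Let $a_i=\langle y_i|\varphi_i\rangle$ and $b_i=\langle y_i|Z|\varphi_i\rangle$. As functions of $y_i$, both $P_i=|a_i|^2$ and $Q_i=|b_i|^2$ are probability distributions. Write $P_{-j}=\prod_{i\ne j}P_i$, and likewise $Q_{-j}$. Direct calculation gives
\begin{equation}
d_j=2(Q_j-P_j)\operatorname{Re}\prod_{i\ne j}a_i\overline{b_i},\qquad
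\psi\ge\tfrac14P_j(P_{-j}+\lambda Q_{-j})+\tfrac14Q_j(Q_{-j}+\lambda P_{-j}).
\end{equation}
Fix $0<x\le1/2$. If $P_j\ge Q_j$ at the outcome $y_j$, then
\begin{equation}
\frac{d_j^2}{\psi}\le16\,\frac{(P_j-Q_j)^2}{P_j}\min\Big\{Q_{-j},\frac{P_{-j}}{\lambda}\Big\}
\le64\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2\lambda^{-x}P_{-j}^{\,x}Q_{-j}^{\,1-x}.
\end{equation}
Otherwise the same bound holds with $P$ and $Q$ exchanged. Let $c_i=\sum_{y_i}\sqrt{P_iQ_i}\in[0,1]$. H\"older's inequality gives $\sum_{y_i}P_i^xQ_i^{1-x}\le c_i^{2x}$, and the same with $P$ and $Q$ exchanged. Summing first over the sites $i\ne j$ and then over $y_j$, we obtain
\begin{equation}\label{eq:Ij}
I_j\le128\,\lambda^{-x}(1-c_j)\prod_{i\ne j}c_i^{2x}.
\end{equation}

For $z_i\in[0,1]$ we have $\sum_j(1-z_j)\prod_{i\ne j}z_i\le1$, since this is the probability that exactly one of $K$ independent events occurs. Concavity gives $1-c_j\le(1-c_j^{2x})/(2x)$, and so $\sum_jI_j\le64\lambda^{-x}/x$. As $\lambda\le1/12$, we may take $x=1/\ln(1/\lambda)$. With Eq.~\eqref{eq:KL} this proves the first claim.

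For Pauli states and bases, $P_i$ and $Q_i$ are both uniform or both point masses, so $c_i\in\{0,1\}$. Then at most one $j$ has a nonzero right side in Eq.~\eqref{eq:Ij}. Letting $x\to0$ gives $\sum_jI_j\le128$.
\end{proof}

\subsection{Adaptive protocols}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathbb P_j$ be the law of the whole record under $\Lop_j$. For $j\ge1$, take the requested coefficient that has modulus $3\eps$ in $\Lop_j$ and vanishes in $\Lop_0$. Its estimate has modulus at most $\eps$ with probability at least $2/3$ under $\mathbb P_0$, and with probability at most $1/3$ under $\mathbb P_j$. Pinsker's inequality gives $\KL(\mathbb P_0\|\mathbb P_j)\ge2/9$.

By the chain rule, $\KL(\mathbb P_0\|\mathbb P_j)$ is the $\mathbb P_0$-expectation of the sum of the conditional divergences of the individual shots. By Eq.~\eqref{eq:mix} and joint convexity, a shot of duration $t$ contributes at most $\min\{1,gt\}\KL(p_0\|p_j)$, with $p_j$ as in Lemma~\ref{lem:info} for the chosen state and bases. The expectation is under the same law for every $j$. Summing over $j$, we get for Pauli protocols
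\begin{equation}
\frac{2K}{9}\le256\,\eta^2\,\E\sum_{\text{shots}}\min\{1,gt\}\le256\,\eta^2\min\{\E N,\;g\,\E T\}.
\end{equation}
Since $\eta=48\eps/\Gamma$ and $g=\Gamma/4$, both bounds follow. For general single-qubit states and bases, the constant $256$ is replaced by $128e\ln(1/\lambda)=O(\log(\Gamma/\eps))$.
\end{proof}

\end{document}
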